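# Rounds versus queries in ε-scaling for separable convex cost generalized network flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ε-relaxation method of Tseng and Bertsekas finds a feasible flow satisfying ε-complementary slackness in a network with gains and convex arc costs. Its complexity bound is independent of the costs and polynomial in a constant $\Gamma$ determined by the network and its gains. We study how far this task can be parallelized when the costs are accessible only through queries and other computation is free. To reduce the tolerance by a factor $K\ge2$ on a network with $N$ nodes and $A$ arcs, $O(\ln K)$ rounds suffice with $O(A\Gamma)$ queries per round, and $O(N\ln(K\Gamma))$ rounds suffice with $O(A)$ queries per round. Our main result is a family of networks, each with only one gain value other than 1, on which every randomized algorithm that makes fewer than $c\Gamma/(N^4\ln^2K)$ queries needs $\Omega(N\ln(K\Gamma)/\ln^2\Gamma)$ rounds. Here $c>0$ is an absolute constant. In particular, with any fixed polynomial number of queries, one halving of ε can require $\Omega(N/\ln N)$ rounds, whereas one round of $O(NA)$ queries suffices on ordinary networks. The hard costs are piecewise linear, with exponentially large breakpoints.

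## 1. Introduction

We work with a directed graph that has $N$ nodes and $A$ arcs, parallel arcs being allowed. Node $i$ has a supply $s_i$. Arc $e=(i,j)$ has a gain $\gamma_e>0$ and a closed proper convex cost function $f_e$, whose conjugate $q_e(t):=\sup_x\{xt-f_e(x)\}$ is assumed to be finite everywhere. The primal problem is

$$\text{minimize}\quad\sum_e f_e(x_e)\tag{P}$$

$$\text{subject to}\quad\sum_{e\text{ leaving }i}x_e-\sum_{e\text{ entering }i}\gamma_ex_e=s_i\quad\text{for all } i.\tag{1}$$

A flow vector $x$ is *feasible* if it satisfies (1) and has finite cost. The network is *ordinary* if all gains equal 1. A price vector $p$ gives arc $e=(i,j)$ the *tension* $t_e(p):=p_i-\gamma_ep_j$, and the dual problem is

$$\text{minimize}\quad q(p):=\sum_eq_e(t_e(p))-\sum_is_ip_i.\tag{D}$$

A pair $(x,p)$ satisfies *ε-complementary slackness* (ε-CS) if, for every arc $e$, the tension $t_e(p)$ is within $\epsilon$ of some subgradient of $f_e$ at $x_e$.

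Tseng and Bertsekas [18] extended the ε-relaxation method of [3] to this setting, partly because it lends itself to parallel implementation. Their method solves the following problem.

> **$K$-refinement.** Given $\epsilon>0$, $K\ge2$, and a pair $(x^0,p^0)$ satisfying $K\epsilon$-CS with $x^0$ feasible, find a pair $(x,p)$ satisfying ε-CS with $x$ feasible.

The case $K=2$ is one phase of ε-scaling. The bound of [18] is polynomial in $N$, $A$, $\ln K$ and a constant $\Gamma$, which is recalled in (2) below. In an ordinary network $\Gamma\le N$, but a cycle with gain slightly below 1 makes $\Gamma$ very large. We ask whether $\Gamma$ measures an obstacle for all methods, or only for ε-relaxation.

We use a model that favors the algorithm. It knows all data except the cost functions, and it may compute without charge. It learns about the costs through *queries* of two kinds:

- An *evaluation* returns the value and the one-sided derivatives of one $f_e$, or of one $q_e$, at a chosen point.
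- A *question* is an arbitrary yes/no question about one $f_e$.

The ε-relaxation method uses only evaluations. Queries are made in *rounds*, and the queries of a round may depend only on answers from earlier rounds. A randomized algorithm must succeed with probability at least $1/2$ on every instance. Rounds and queries are counted in the worst case.

Our results are summarized below, where $c>0$ is an absolute constant.

| Total number of queries | Number of rounds | Scope |
|---|---|---|
| $O(A\Gamma\ln K)$ | $\lceil\log_2K\rceil$ suffice | all networks (Prop. 1) |
| $O(AN\ln(K\Gamma))$ | $O(N\ln(K\Gamma))$ suffice | all networks (Prop. 2) |
| fewer than $c\Gamma/(N^4\ln^2K)$ | more than $cN\ln(K\Gamma)/\ln^2\Gamma$ are needed | networks of Sect. 3 (Prop. 4) |

The first two lines come from standard techniques and serve as benchmarks. The third is the main result. The number of queries can be made logarithmic in $\Gamma$, but on the hard networks a larger budget saves at most a factor $O(\ln^2\Gamma)$ over the second line until it reaches order $\Gamma/(N^4\ln^2K)$. Thus, up to factors polynomial in $N$ and $\ln K$, a linear dependence on $\Gamma$ is the best possible for highly parallel methods.

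For linear costs, the generalized flow problem has a polynomial combinatorial algorithm [19] and a strongly polynomial algorithm [7]. For separable convex costs, Hochbaum and Shanthikumar [11] solve a short sequence of piecewise linear approximations, whose size grows with the largest subdeterminant of the constraint matrix. Proposition 1 is of this type, and Prop. 4 shows that, on our networks, neither adaptivity nor randomization can replace such large grids without many more rounds. The lower bounds of Hochbaum [10] concern the dependence on the range and accuracy of the variables.

Lower bounds on the number of rounds are known for other classes of objectives. For general nonsmooth convex functions of $N$ variables, Nemirovski [14] and Bubeck et al. [4] obtain about $N^{1/3}$ and $N^{1/2}$ rounds. Their functions are not separable and their accuracy is measured in objective value, so those results are not directly comparable with ours. The closest result in form is the $\Omega(N/\ln N)$ bound of Chakrabarty et al. [5] for exact submodular function minimization. To our knowledge, no lower bound polynomial in $N$ was known for a single scaling phase of a separable convex problem with known constraints and an arbitrary polynomial query budget.

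Our proof reduces from pointer chasing [16]. Layers with geometrically decreasing scales appear in [5], and in the embedding of pointer chasing into maximum flow by Assadi, Chen and Khanna [1]. Nested curves are used by Assadi, Karpov and Zhang [2] for linear programs in two variables. Storing each bit together with its complement is a familiar device for monotone circuits [8]. The new ingredient is a pair of arcs with nearly equal gains that performs a table lookup. Such pairs can be chained without the constant $\Gamma$ being multiplied at every lookup.

Section 2 proves the two upper bounds. Section 3 constructs the hard instances, Sect. 4 proves the lower bound, and Sect. 5 discusses its scope.

Paths may traverse arcs in either direction. The gain $\gamma_P$ of a path $P$ is the product of the gains of its forward arcs divided by the product of the gains of its backward arcs. For a simple path or cycle $P$, let $\Gamma_P:=\sum_{i\in P}\gamma_{P_i}$, where $P_i$ is the initial part of $P$ ending at node $i$. The starting node contributes 1. With $\bar\gamma:=\max\{1,\max_e\gamma_e\}$, the constant of [18] is

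$$\Gamma:=\bar\gamma\,\max_H\Big\{\gamma_H\max_C\frac{\Gamma_C}{1-\gamma_C}+\Gamma_H\Big\}.\tag{2}$$

Here $H$ ranges over simple paths and $C$ over simple cycles with $\gamma_C<1$. The inner maximum is 0 if there is no such cycle.

## 2. Two upper bounds

We first locate an optimal price vector. The path and cycle estimates below follow the proof of [18, Prop. 3]. Applied directly to an optimal solution, they give a bound that is linear in $\Gamma$ in both directions.

**Lemma 1.** *If $x^0$ is feasible and $(x^0,p^0)$ satisfies $\delta$-CS, then (D) has an optimal solution $p$ with $\|p-p^0\|_\infty\le2\delta\Gamma/\bar\gamma$.*

*Proof.* Every $f_e$ has a subgradient at $x^0_e$. The existence of such a feasible flow, together with the finiteness of the $q_e$, implies that (D) has an optimal solution ([17]; see [18, Sect. 1]). Choose one, $p$, that minimizes $\|p-p^0\|_1$, and put $d:=p-p^0$. By (1),

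$$q(p)=\sum_e\psi_e(t_e(p)),\qquad\psi_e(t):=q_e(t)-x^0_et.$$

Each convex function $\psi_e$ has a minimizer within $\delta$ of $t_e(p^0)$.

Call a path *usable* if $t_e(d)\le\delta$ on its forward arcs and $t_e(d)\ge-\delta$ on its backward arcs. For a path $P$ from $i$ to $j$, the difference $d_i-\gamma_Pd_j$ is the sum of the terms $\pm\gamma_{P_k}t_e(d)$ over the arcs $e$ of $P$. Here $k$ is the tail of $e$, and the sign is positive for forward arcs. A node is the tail of at most two arcs of a simple path or cycle. Hence a usable simple path $H$ from $i$ to $j$, and a usable simple cycle $C$ starting at $j$ with $\gamma_C<1$, satisfy

$$d_i\le\gamma_Hd_j+2\delta\Gamma_H,\qquad(1-\gamma_C)d_j\le2\delta\Gamma_C.\tag{3}$$

Suppose that $d_i>2\delta\Gamma/\bar\gamma$, and let $S$ be the set of nodes reachable from $i$ by usable paths. By (2) and (3), we have $d>0$ on $S$, and every usable simple cycle in $S$ has gain at least 1. Therefore

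$$\pi_j:=\max\{1/\gamma_P\mid P\text{ is a usable path from }i\text{ to }j\}$$

is finite and positive for $j\in S$. Set $\pi_j:=0$ outside $S$.

Extending a usable path by one arc shows that $t_e(d)\le\delta$ implies $t_e(\pi)\le0$, and that $t_e(d)\ge-\delta$ implies $t_e(\pi)\ge0$. Now replace $p$ by $p-\alpha\pi$ for a small $\alpha>0$. A tension decreases only if it exceeds $t_e(p^0)+\delta$, and increases only if it is below $t_e(p^0)-\delta$. So no term $\psi_e$ increases, while $\|d\|_1$ decreases. This contradicts the choice of $p$.

The lower bound on $d_i$ follows by applying the same argument to $-d$, with the move $p+\alpha\pi$. □

Both algorithms use an interpolated dual problem. Let $\tilde q_e$ be a function whose derivative agrees with the right derivative $q_e^+$ on the grid $\epsilon\mathbb Z$ and is affine between grid points. It is convex and differentiable. Let $\tilde q$ be the corresponding dual cost.

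If $x_e=\tilde q_e'(t)$ and $k\epsilon\le t\le(k+1)\epsilon$, then $q_e^+(k\epsilon)\le x_e\le q_e^+((k+1)\epsilon)$. Thus $x_e$ is a subgradient of $q_e$ at a point of the same grid interval. At a minimizer $p$ of $\tilde q$, the equation $\nabla\tilde q(p)=0$ says that the flows $x_e=\tilde q_e'(t_e(p))$ satisfy (1). Hence *every minimizer of $\tilde q$ yields a solution of the refinement problem*.

Conversely, if $x_e\in\partial q_e(t)$ and $k\epsilon<t\le(k+1)\epsilon$, then $\tilde q_e'$ takes the value $x_e$ on $[k\epsilon,(k+1)\epsilon]$. So $(x^0,p^0)$ satisfies $(K+1)\epsilon$-CS for the interpolated problem. By Lemma 1, $\tilde q$ has a minimizer $\tilde p$ with

$$\|\tilde p-p^0\|_\infty\le\rho_0:=2(K+1)\epsilon\Gamma/\bar\gamma.\tag{4}$$

**Proposition 1.** *On every network, $K$-refinement can be solved deterministically in $\lceil\log_2K\rceil$ rounds of at most $27A\Gamma$ evaluations each.*

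*Proof.* It suffices to treat $K=2$ and repeat. On the cube given by (4), each tension stays within $12\Gamma\epsilon$ of its initial value. Evaluating $q_e$ at no more than $24\Gamma+3\le27\Gamma$ grid points per arc determines all the derivatives $\tilde q'_e(t_e(p))$ on this cube. We can then minimize $\tilde q$ over the cube, and by (4) the result is a global minimizer. □

The second algorithm is a version of the center of gravity method [13], [15]. It uses a consequence of Grünbaum's theorem [9]: a halfspace whose boundary passes through the centroid of a convex body contains at most $2/3$ of its volume.

**Proposition 2.** *On every network, $K$-refinement can be solved deterministically in $O(N\ln(K\Gamma))$ rounds of at most $4A$ evaluations each.*

*Proof.* Let $\rho:=\epsilon/(2\bar\gamma)$. We maintain a convex body that contains the cube of radius $\rho$ about $\tilde p$. Initially it is the cube of radius $\rho_0+\rho$ about $p^0$.

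Let $y$ be the centroid of the current body. On the cube of radius $\rho$ about $y$, each tension ranges over an interval of length at most $2\epsilon$. Four evaluations per arc therefore let us find a minimizer $y'$ of $\tilde q$ on that cube, together with $g:=\nabla\tilde q(y')$.

If $g=0$, we are done. Otherwise $g^\top(y'-y)=-\rho\|g\|_1$, and convexity gives $g^\top(\tilde p-y')\le0$. Every $z$ with $\|z-\tilde p\|_\infty\le\rho$ then satisfies $g^\top(z-y)\le0$, so we intersect the body with this halfspace.

Each cut multiplies the volume by at most $2/3$. The volume cannot fall by a total factor greater than $(4(K+1)\Gamma+1)^N$, and the bound follows. □

## 3. A network that follows pointers

Fix integers $L\ge4$ and $m\ge\log_2L$, and define

$$T:=2^m,\quad h:=4L+1,\quad M:=hT,\quad\gamma:=1-1/M,\quad D:=2M(L+1),\quad B:=2D+1.$$

Note that $\ln B=\Theta(m)$. Let $[T]:=\{0,\dots,T-1\}$, and call a map $[T]\to[T]$ a *table*. For an integer $t$, let $\langle t\rangle$ be the integer nearest to $t/h$. It is unique because $h$ is odd.

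Let $J:=\{\pm1,\dots,\pm m\}$. For $z\in[T]$ and $1\le j\le m$, put $\sigma_j(z):=1$ if the binary digit of $z$ with weight $2^{j-1}$ is 1, and $\sigma_j(z):=-1$ otherwise. Put $\sigma_{-j}:=-\sigma_j$. Then

$$\sum_{j\in J}\sigma_j(z)=0,\qquad\sum_{j>0,\ \sigma_j(z)=1}2^{j-1}=\sum_{j<0,\ \sigma_j(z)=-1}2^{|j|-1}=z.\tag{5}$$

The network $\mathcal G(L,m)$ has $L$ *layers*, indexed modulo $L$, and all its supplies are zero. For each $i\in J$, layer $\ell$ contains a *cell*. The cell consists of two nodes $u_{\ell i},v_{\ell i}$ and two *cell arcs* from $u_{\ell i}$ to $v_{\ell i}$, with gains 1 and $\gamma$. For all $i,j\in J$, there are arcs of gain 1, called *links*, from $v_{\ell-1,j}$ to $u_{\ell i}$ and from $v_{\ell-1,j}$ to $v_{\ell i}$. We have

$$N=4mL,\qquad A=(2m+1)N,\qquad T\le M\le\Gamma\le5NM\le100mL^2T.\tag{6}$$

For the lower bound on $\Gamma$, use the cycle formed by the two arcs of a cell. For the upper bound, note that only $N/2$ arcs have gain $\gamma$, and that $\gamma^{N/2}\ge1/2$ because $M\ge N$. Hence every simple path or cycle $P$ has $\gamma_P\le2$ and $\Gamma_P\le2N$. Also, $\gamma_C<1$ implies $1-\gamma_C\ge1/M$. So $\Gamma\le4NM+2N\le5NM$.

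The idea of the construction is as follows. The two prices of a cell can move together by $M$ while the tensions of its arcs move by at most 1. The flow through the cell acts as an address. The two cost functions store a table entry at that address, and the cell displays one bit of the entry by a large positive or negative price. The links turn the displayed bits into the address for the next layer.

We specify each cost through the slopes of $q_e$, that is, by giving flow as a function of tension. We first describe one *pass* through the layers.

Fix $\theta\in\{0,1\}$ and tables $\phi_0,\dots,\phi_{L-1}$. For each arc $e$ and each integer $t\in[-D,D]$, we set

$$X_e(t):=Y_e(t)+\theta t,$$

where the step function $Y_e$ is defined next. The term $\theta t$ will leave room for inserting further passes. The definition uses positive scales $\lambda_0,\dots,\lambda_{L-1}$, chosen below, and $\lambda_L:=0$.

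For $1\le\ell\le L-1$, let

$$Y_e(t):=\begin{cases}2^{j}\lambda_\ell\,\mathbf 1[t>0]&\text{if }e=(v_{\ell-1,j},u_{\ell i}),\ j>0,\\-(1+\gamma)2^{|j|-1}\lambda_\ell\,\mathbf 1[t<0]&\text{if }e=(v_{\ell-1,j},v_{\ell i}),\ j<0.\end{cases}\tag{7}$$

On all other links, including those entering layer 0, let $Y_e:=0$. On a cell arc of layer $\ell$, let

$$Y_e(t):=\lambda_\ell\langle t\rangle+\eta_e(\langle t\rangle),\tag{8}$$

where $\eta_e(z):=0$ for $z\notin[T]$.

To define the corrections of cell $(\ell,i)$ at $z\in[T]$, write $w:=\phi_\ell(z)$ and $y:=M(L-\ell)\sigma_i(w)$. Let $w':=w$ if $\ell<L-1$, and $w':=0$ if $\ell=L-1$. Put

$$\kappa:=\begin{cases}2m\,2^i\lambda_{\ell+1}&\text{if }i>0\text{ and }\sigma_i(w)=1,\\-2m(1+\gamma)2^{|i|-1}\lambda_{\ell+1}&\text{if }i<0\text{ and }\sigma_i(w)=-1,\\0&\text{otherwise.}\end{cases}$$

The corrections $\eta$ on the arc of gain 1 and $\eta'$ on the arc of gain $\gamma$ are the solution of

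$$\eta+\eta'=-\theta\big(2m(y+hz)+2hz+y/M\big),\tag{9a}$$

$$\eta+\gamma\eta'=\kappa+\theta\big(2m(3y-hw')-(1+\gamma)hz-\gamma y/M\big).\tag{9b}$$

This is where the nonunit gain is needed: the system is nonsingular because $\gamma\ne1$. The value $\eta'$ is $M$ times the difference of the right-hand sides, so both corrections are integers.

The system (9) involves $\lambda_{\ell+1}$ but not $\lambda_\ell$. We may therefore choose $\lambda_{L-1},\dots,\lambda_0$ in this order. Let $\lambda_\ell$ be the least multiple of $M$ that exceeds $2|\eta|$ and $2|\eta'|$ for all values of $i,z,w,\theta$. These scales do not depend on the tables or on $\theta$, and $\lambda_\ell\le B^{O(1)}(1+\lambda_{\ell+1})$. Consequently there is an integer $U=2^{O(Lm)}$ that bounds $|X_e(t)|$ for all choices of $e$, $t$, $\theta$ and the tables.

Finally, define

$$z_0:=0,\qquad z_{\ell+1}:=\phi_\ell(z_\ell),$$

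$$p(v_{\ell i}):=M(L-\ell)\sigma_i(z_{\ell+1}),\qquad p(u_{\ell i}):=p(v_{\ell i})+hz_\ell\tag{10}$$

for $0\le\ell\le L-1$ and $i\in J$.

**Lemma 2.** *A pass has the following properties.*

*(a) Each $X_e$ is integer-valued and nondecreasing, and is strictly increasing if $\theta=1$. On a link, $X_e$ does not depend on the tables, and $X_e(0)=0$. On a cell arc of layer $\ell$, it depends on no table other than $\phi_\ell$, and it has the sign of $t$ when $|t|>h/2$.*

*(b) The tensions of the prices (10) are integers in $[-D+L,D-L]$. On the cell arcs of layer $\ell$ we have $\langle t_e(p)\rangle=z_\ell$. The flows $x_e:=X_e(t_e(p))$ satisfy (1).*

*(c) If $\theta=0$, then $X_e$ is constant on the integers within $L$ of $t_e(p)$. Moreover, for $j>0$, the flow on the link $(v_{L-2,j},u_{L-1,1})$ is nonzero exactly when $\sigma_j(z_{L-1})=1$.*

*Proof.* Part (a) follows from (7), (8) and the choice of the scales.

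All prices have absolute value at most $M(L+1)-h$, so all tensions have absolute value at most $D-2h$. Link tensions are integers. The two arcs of cell $(\ell,i)$ have the integer tensions

$$hz_\ell\qquad\text{and}\qquad hz_\ell+(L-\ell)\sigma_i(z_{\ell+1}).$$

An integer $t$ within $L$ of either of these is within $2L<h/2$ of $hz_\ell$, so $\langle t\rangle=z_\ell$.

For $\ell\ge1$, consider a link from $v_{\ell-1,j}$ into layer $\ell$. Its tail has price $M(L-\ell+1)\sigma_j(z_\ell)$, and the price of its head has absolute value at most $M(L-\ell)+h(T-1)$. Its tension therefore has sign $\sigma_j(z_\ell)$ and absolute value at least $h>L$. This proves (c), and all of (b) except conservation of flow.

Fix cell $(\ell,i)$, and use the notation of (9) with $z=z_\ell$, so that $y=p(v_{\ell i})$. By (5), the prices of the $v$-nodes of any layer sum to zero. By (5), (7) and the signs just found, the links bring the flow

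$$2\lambda_\ell z-2m\theta(y+hz)$$

into $u_{\ell i}$. This also holds for $\ell=0$, because $z_0=0$. The cell arcs carry away

$$2\lambda_\ell z+\eta+\eta'+\theta(2hz+y/M).$$

These amounts agree by (9a).

At $v_{\ell i}$, the cell arcs deliver

$$(1+\gamma)\lambda_\ell z+\eta+\gamma\eta'+\theta\big((1+\gamma)hz+\gamma y/M\big).$$

The entering links bring $-(1+\gamma)\lambda_\ell z-2m\theta y$, and the leaving links carry away $\kappa+2m\theta(2y-hw')$. Inflow equals outflow by (9b). □

We now superimpose $r\ge1$ passes at decreasing scales. Each pass starts in the layer where the preceding one ended. Let $n:=r(L-1)$, let $\tau_1,\dots,\tau_n$ be tables, and define the *pointers*

$$a_0:=0,\qquad a_\nu:=\tau_\nu(a_{\nu-1})\quad(1\le\nu\le n).$$

Put $o_k:=(k-1)(L-1)$. For $1\le k\le r$ and $\alpha\in[T]$, let $X_e^{k,\alpha}$ be the functions of the following pass:

- Layer $o_k+\ell$ plays the role of layer $\ell$.
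- The table $\phi_0$ is constant with value $\alpha$, and $\phi_\ell=\tau_{o_k+\ell}$ for $1\le\ell\le L-1$.
- We take $\theta=1$ if $k<r$, and $\theta=0$ if $k=r$.

Only the functions of the cell arcs in layer $o_k$ depend on $\alpha$.

Every integer $t$ with $|t|<B^r/2$ has a unique expansion $t=\sum_{k=1}^rd_kB^{r-k}$ with integer digits $d_k\in[-D,D]$. With $\Lambda:=2U+1$, define

$$\hat X_e(t):=\sum_{k=1}^r\Lambda^{r-k}X_e^{k,\alpha_k}(d_k).\tag{11}$$

Here $\alpha_k:=\tau_{o_k}(\langle d_{k-1}\rangle)$ if $k\ge2$, the arc $e$ is a cell arc of layer $o_k$, and $\langle d_{k-1}\rangle\in[T]$. In all other cases $\alpha_k:=0$.

The function $\hat X_e$ is nondecreasing. Indeed, suppose that the expansions of $t<t'$ first differ in digit $k$. Then $\alpha_1,\dots,\alpha_k$ are the same for both. If $k=r$, the claim follows from Lemma 2(a). If $k<r$, term $k$ of (11) increases by at least $\Lambda^{r-k}$, while the later terms decrease in total by at most $2U\sum_{j>k}\Lambda^{r-j}=\Lambda^{r-k}-1$.

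Let $q_e$ be the continuous function with $q_e(-B^r/2)=0$ and slope $\hat X_e(t)$ on each interval $(t-\frac12,t+\frac12)$. Continue its first and last pieces affinely to infinity. Then $q_e$ is finite and convex, and we let $f_e$ be its conjugate. This completes the instance associated with $\tau_1,\dots,\tau_n$.

**Proposition 3.** *Let $\epsilon:=h/4$ and $K\ge2B^{r-1}$. For every choice of the tables, the following hold.*

*(a) The costs of the links do not depend on the tables. The costs of the cell arcs in layer $\ell$ depend only on the tables $\tau_\nu$ with $\nu\equiv\ell\pmod L$.*

*(b) The flow $x^0=0$ is feasible and satisfies $K\epsilon$-CS with $p^0=0$.*

*(c) Exactly one feasible flow satisfies ε-CS with some price vector. The pointer $a_{n-1}$ can be computed from this flow without knowledge of the tables.*

*(d) Any evaluation can be replaced by $O(nm)$ simultaneous questions about the same arc.*

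*Proof.* Part (a) follows from Lemma 2(a) and the definition of $\alpha_k$.

(b) On a link, $\hat X_e(0)=0$, so $0\in\partial f_e(0)$. Consider a cell arc and an integer $t$ in the domain of $\hat X_e$ with $|t|>hB^{r-1}/2$. Then $|d_1|>h/2$, so the first term of (11) has the sign of $t$ and absolute value at least $\Lambda^{r-1}$. The other terms total less than $\Lambda^{r-1}/2$ in absolute value. Since $hB^{r-1}$ is odd, it follows that $q_e$ has a minimizer of absolute value at most $hB^{r-1}/2\le K\epsilon$. This minimizer is a subgradient of $f_e$ at 0.

(c) Let $(x^k,p^k)$ be the pair given by Lemma 2 for pass $k$ with $\alpha=a_{o_k}$. In that pass, $z_{\ell+1}=a_{o_k+\ell}$. Put

$$p^*:=\sum_kB^{r-k}p^k,\qquad x^*:=\sum_k\Lambda^{r-k}x^k.$$

The supplies are zero, so $x^*$ satisfies (1). The digits of $t_e^*:=t_e(p^*)$ are $d_k=t_e(p^k)$.

Let $k\ge2$, and let $e$ be a cell arc of layer $o_k$. This is the last layer of pass $k-1$, so Lemma 2(b) gives $\langle d_{k-1}\rangle=a_{o_k-1}$. Hence $\alpha_k=a_{o_k}$. Also $\alpha_1=a_0$. Thus (11) selects the correct value of $\alpha$ wherever that value matters, and $\hat X_e(t_e^*)=x_e^*$ on every arc.

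By Lemma 2(b) and (c), changing $t_e^*$ by an integer of absolute value at most $L$ changes only its last digit and leaves $\hat X_e$ unchanged. Therefore

$$[\,t_e^*-L-\tfrac12,\ t_e^*+L+\tfrac12\,]\subseteq\partial f_e(x_e^*).\tag{12}$$

In particular, $x^*$ is feasible and satisfies ε-CS with $p^*$.

Let $(x,p)$ be any pair satisfying ε-CS with $x$ feasible. Recall that $\epsilon=L+\frac14$. By (12) and the monotonicity of $\partial f_e$, the inequality $x_e>x_e^*$ implies $t_e(p)>t_e^*$, and $x_e<x_e^*$ implies $t_e(p)<t_e^*$. Since both flows satisfy (1),

$$\sum_e(x_e-x_e^*)\,(t_e(p)-t_e^*)=0.$$

Hence $x=x^*$.

Finally, $x_e^*\equiv x_e^r\pmod\Lambda$ and $|x_e^r|<\Lambda$. So $x^*$ determines which flows of the last pass are nonzero. By Lemma 2(c), these determine the binary digits of $z_{L-1}$ in that pass, which equals $a_{n-1}$.

(d) The breakpoints of $q_e$ are half-integers in $[-B^r/2,B^r/2]$. Its slopes, and its values at these half-integers, are integers of $O(rLm)=O(nm)$ bits. An evaluation of $q_e$ at a known point is determined by at most two slopes and one such value.

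The one-sided derivatives of $f_e$ are half-integers in the same range or are infinite. If $f_e(\xi)$ is finite, it equals $\xi t-q_e(t)$ for one of these half-integers $t$. In either case the answer is determined by the query point and a string of $O(nm)$ bits that depends only on that point and $f_e$. We ask one question for each bit. □

## 4. The lower bound

It remains to show that the pointers cannot be followed quickly. The next lemma is a version of the pointer chasing bound of Nisan and Wigderson [16]. Its proof follows the information-theoretic approach of [12], [20], and is included because we need simultaneous rounds and a different table at each step.

We measure information in nats and use two standard facts [6]. Pinsker's inequality bounds total variation distance by the square root of half the relative entropy. If $V_1,\dots,V_k$ are independent, then $\sum_jI(V_j;Z)\le I(V_1,\dots,V_k;Z)$.

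**Lemma 3.** *Let $\tau_1,\dots,\tau_n$ be independent uniformly random tables, divided into groups so that consecutive tables lie in different groups. Suppose that a deterministic algorithm asks at most $b$ yes/no questions in $R\le n-1$ rounds, each question concerning one group. Then it outputs $a_{R+1}$ with probability at most*

$$\frac1T+\sqrt{\frac{R(b+Rm)\ln2}{2T}}.$$

*Proof.* Let $Z_k$ consist of the answers in the first $k$ rounds together with $a_1,\dots,a_k$. The event that $Z_k$ has a specified value is an intersection of events that each concern one group. Thus the groups are conditionally independent given $Z_k$.

Let $\delta_k$ be the expected total variation distance between the law of $a_{k+1}$ given $Z_k$ and the uniform law on $[T]$. Then $\delta_0=0$.

Fix $k<R$. Given $Z_k$, the questions of round $k+1$ are fixed. Let $W$ consist of the answers in that round that concern the group of $\tau_{k+2}$. The other answers, and the pointer $a_{k+1}=\tau_{k+1}(a_k)$, are functions of the other groups. Given $Z_k$, they are therefore jointly independent of $(W,\tau_{k+2})$.

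For $z\in[T]$, let $\Delta(z)\in[0,1]$ be the total variation distance between the law of $\tau_{k+2}(z)$ given $Z_{k+1}$ and the uniform law. By the preceding paragraph, $\Delta(z)$ is a function of $(Z_k,W)$, and $a_{k+1}$ is independent of $W$ given $Z_k$. Hence

$$\delta_{k+1}=\mathbb E\,\Delta(a_{k+1})\le\delta_k+\frac1T\sum_z\mathbb E\,\Delta(z).$$

The entries of $\tau_{k+2}$ are independent, and $Z_{k+1}$ is a function of $Z_R$. The inequalities of Pinsker and Jensen therefore give

$$\frac1T\sum_z\mathbb E\,\Delta(z)\le\sqrt{\frac1{2T}\sum_zI(\tau_{k+2}(z);Z_{k+1})}\le\sqrt{\frac{I(\tau_{k+2};Z_R)}{2T}}.$$

The variable $Z_R$ takes at most $2^bT^R$ values. Since the tables are independent, $\sum_\nu I(\tau_\nu;Z_R)\le(b+Rm)\ln2$. Summing over $k$ and applying the Cauchy–Schwarz inequality, we obtain

$$\delta_R\le\sqrt{R(b+Rm)\ln2/(2T)}.$$

The output is a function of $Z_R$, so it equals $a_{R+1}$ with probability at most $1/T+\delta_R$. □

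Combining Prop. 3 with Lemma 3 gives our main result.

**Proposition 4.** *There is an absolute constant $c>0$ such that the following holds for all integers $L\ge4$ and $m\ge\log_2L$, and all $K\ge2$. Let $N$ and $\Gamma$ be the parameters of $\mathcal G(L,m)$, which satisfy (6). Every randomized algorithm that solves $K$-refinement on this network in at most*

$$c\,\frac{N\ln(K\Gamma)}{\ln^2\Gamma}$$

*rounds makes, in the worst case, at least*

$$c\,\frac{\Gamma}{N^4\ln^2K}$$

*queries. This holds even if the costs are piecewise linear and $(x^0,p^0)=(0,0)$.*

*Proof.* Let $r:=1+\lfloor\log_B(K/2)\rfloor$ and $n:=r(L-1)$. Then $K\ge2B^{r-1}$ and

$$\frac{\ln(KB/2)}{2\ln B}\le r\le\log_2K.$$

Since $L\ge4$, we have $n-2\ge rL/4$. By (6) and $T\ge L$, both $\ln B$ and $\ln\Gamma$ are $\Theta(m)$. As $L=N/(4m)$, we obtain

$$n-2=\Omega\big(N\ln(K\Gamma)/\ln^2\Gamma\big).$$

For small enough $c$, it thus suffices to consider an algorithm with $R=n-2$ rounds, some of which may be empty. Let $Q$ bound its number of queries.

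Run the algorithm on the instance of Prop. 3 with independent uniformly random tables. By averaging, we can fix its random choices so that it still succeeds with probability at least $1/2$ over the tables. When it succeeds, it determines $a_{n-1}=a_{R+1}$. This pointer is uniform on a set of size $T\ge4$, so $Q\ge1$.

Group the tables by their index modulo $L$. By Prop. 3(a) and (d), the queries can be replaced, in the same rounds, by $b=O(nmQ)$ questions that each concern one group. Lemma 3 gives

$$\frac{R(b+Rm)\ln2}{2T}\ge\frac1{16}.$$

Therefore $n^2mQ=\Omega(T)$. Using (6) and $n\le rL$, we conclude that

$$Q=\Omega\Big(\frac{\Gamma}{r^2L^4m^2}\Big)=\Omega\Big(\frac{\Gamma}{N^4\ln^2K}\Big).\qquad\square$$

The case of one scaling phase separates generalized networks from ordinary ones, even when $\Gamma$ is polynomially bounded.

**Proposition 5.** *For every fixed $d\ge1$, there are arbitrarily large networks with $O(N\ln N)$ arcs, with $\Gamma=N^{O(d)}$, and with all gains in $\{1,1-1/M\}$ for an integer $M=N^{O(d)}$, on which every randomized algorithm for 2-refinement that makes at most $N^d$ queries needs $\Omega(N/(d\ln N))$ rounds. On every ordinary network, one round of at most $27NA$ evaluations suffices.*

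*Proof.* Take $m=\lceil(d+5)\log_2L\rceil$ in Prop. 4. By (6), we have $\Gamma\ge L^{d+5}$ and $\ln\Gamma=O(d\ln N)$. Since $N=O(dL\ln L)$, the query bound of Prop. 4 exceeds $N^d$ for large $L$. The last statement is Prop. 1 with $\Gamma\le N$. □

## 5. Scope of the lower bound

The difficulty does not come from having to output an exactly feasible flow. Suppose that an algorithm returns only a price vector $p$ that satisfies ε-CS with some feasible flow. On our networks, any vector within $\epsilon/2$ of an optimal price vector in the maximum norm will do. One more round of $2A$ evaluations gives the intervals

$$[\,q_e^-(t_e(p)-\epsilon),\ q_e^+(t_e(p)+\epsilon)\,],$$

and any solution of (1) within these intervals completes the refinement. So the lower bound also applies to approximating the prices, with a loss of one round and $2A$ queries.

Nor does the difficulty come from examining arcs one at a time. Lemma 3 allows a question to concern all costs in a layer. For even $L$, it allows a question to concern all even layers, or all odd layers. Proposition 4 therefore also bounds the number of bits that a coordinator must request from two processors, one holding the even layers and one the odd layers, however much they compute locally.

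The hard costs have more linear pieces than the algorithm can afford to read, and their breakpoints are integers of $O(N\ln K)$ bits, spread over exponentially different scales. The bound of [18] covers such costs, since it does not depend on the cost functions. Our result gives no lower bound for explicitly specified linear or quadratic costs, or for approximating the optimal value to moderate relative accuracy. The upper bounds of Sect. 2 count rounds and queries only, and not arithmetic operations.

Two gaps remain. One is the factor $\ln^2\Gamma$ between the round bounds of Props. 2 and 4. The other is the factor, polynomial in $N$ and $\ln K$, between the query bounds of Props. 1 and 4.
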